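# Identifying and Extracting the AND-OR Interactions behind Coalition Attributions

Claude

*Autonomous unpublished manuscript*

## Abstract

AND-OR interactions write the outputs of a model on masked inputs as a sum of logical effects, and they have been used to define the attribution of a coalition of input variables. This decomposition is not unique, and it is usually computed from all $2^n$ masks. We determine which part of it is fixed by the model, and we show how to compute that part.

If the total absolute effect is at most $W$, the model determines each interaction of order $d$, and the attribution of each coalition of $d$ variables, up to $\Theta\big(Wd^{-1/2}(3\sqrt3/4)^{-d}\big)$. This yields a recovery guarantee for the LASSO decomposition used in practice. If there are at most $s$ interactions, those of order above $2\log_2(s+1)$ are determined exactly, and this threshold is sharp. We recover them in time polynomial in $n$ and $s$ when effects do not cancel, and with a nearly optimal number of queries when they do. A second algorithm tolerates noise and needs no sparsity.

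## 1. Introduction

Attribution methods start from a partition of the input into variables, such as tokens, words or image regions. Zheng, Deng and Zhang (2025) asked when a group of variables can serve as one unit. They decomposed the model into AND-OR interactions (Li & Zhang, 2023) and used these to define the attribution $\varphi(S)$ of a coalition $S$. They then traced the conflict between $\varphi(S)$ and the Shapley values to the interactions that split $S$.

However, a model has many AND-OR decompositions, and the usual LASSO rule need not select one. The model $x_1+x_2$ is the sum of two individual effects. It also equals $(x_1\wedge x_2)+(x_1\vee x_2)$. Both decompositions minimize the LASSO loss. The first gives the coalition $\{1,2\}$ attribution $0$ and the lowest possible faithfulness score. The second gives it attribution $2$ and the highest possible score. Cost is a second obstacle: the LASSO reads all $2^n$ masks, and Zheng et al. work with ten selected variables.

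Therefore, this paper asks **which interactions and coalition attributions are properties of the model, and whether they can be found without enumerating the masks.**

**First, we find the exact rate at which the ambiguity disappears as the order grows.** The rate is $d^{-1/2}\kappa^{-d}$, where $\kappa=3\sqrt3/4$ is the logarithmic capacity of two overlapping unit discs. An explicit linear formula attains it.

**Second, we find the exact threshold for sparse models.** All decompositions with at most $s$ interactions agree above order $2\log_2(s+1)$. At order $2\log_2 s$, even the sign of $\varphi(S)$ can be undetermined. An efficient decoder works all the way down to the threshold.

**Third, we reduce the extraction of AND-OR interactions to that of AND interactions alone.** We merge the variables into $O(\log s)$ random coalitions and decode the resulting small model. This gives query access to the AND interactions that meet every coalition, with all OR interactions removed.

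**Contributions.** (1) We prove matching upper and lower bounds on the identifiability of interactions and coalition attributions. (2) We prove exact and stable recovery by the LASSO. (3) We give query-efficient extraction algorithms. To our knowledge, no guarantees of these kinds were known for mixtures of AND and OR interactions.

## 2. Related works

**AND-OR interactions.** Li and Zhang (2023) combined the dividends of Harsanyi (1963) with their OR counterparts and proposed the LASSO rule, which remains in use (e.g., Qin et al., 2026). Chen et al. (2024) observed that the extracted interactions depend on the initialization. Ren et al. (2024) and Zhang et al. (2026) study why interactions are sparse. We study whether a sparse decomposition can be identified.

**Sparse Möbius transforms.** Sparse sums of AND interactions can be learned from queries (Roth & Benedek, 1991; Schapire & Sellie, 1996; Wendler et al., 2021; Kang et al., 2024; Erginbas et al., 2026). These methods use a single basis, in which coefficients are unique. One OR interaction of order $d$ has $2^d-1$ terms in the AND basis, so they are not efficient on mixtures. Beimel et al. (2000) learn any short sum of conjunctions with equivalence queries, but they return an automaton, which does not list the interactions.

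**Sparse recovery and other tools.** Donoho and Huo (2001) separate two bases under an incoherence condition. Here neighbouring AND terms already have correlation $1/\sqrt2$. We prove the required null space property (Cohen et al., 2009) by conformal mapping. The passage from coefficient norms to complex discs also appears in population recovery (Moitra & Saks, 2013; Polyanskiy et al., 2017). Our decoder resembles recursive Reed–Muller decoding (Dumer, 2004). We also use colour-coding (Alon et al., 1995) and prefix search (Kushilevitz & Mansour, 1993).

*Table 1. Extracting a model with $s$ interactions whose effects do not cancel.*

| Method | Interactions | Queries | Guarantee |
|---|---|---|---|
| Li & Zhang (2023) | AND and OR | $2^n$ | matches the outputs |
| Wendler et al. (2021) | one type | $O(ns)$ | recovers the interactions |
| Erginbas et al. (2026) | AND, order $\le d$ | $O(sd\log n)$ | recovers the interactions |
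| Theorem 3.7(a) | AND and OR, any order | $O(ns^6\log n)$ | matches the outputs and recovers all interactions above the sharp threshold |

## 3. Algorithm

### 3.1. Preliminaries: explanations and attributions

Let $N=[n]=\{1,\dots,n\}$. For $X\subseteq N$, let $v(X)$ be the output of the model when only the variables in $X$ are unmasked. We identify $X$ with its indicator vector $x$, and write $x_T=\prod_{i\in T}x_i$ and $\bar x_T=\prod_{i\in T}(1-x_i)$.

**Definition 3.1.** An *explanation* of $v$ is a pair $I=(I_{\rm and},I_{\rm or})$ of real vectors, indexed by the nonempty sets $T\subseteq N$, such that
$$v(X)=v(\emptyset)+\sum_{T\subseteq X}I_{\rm and}(T)+\sum_{T\cap X\ne\emptyset}I_{\rm or}(T)\qquad\text{for all }X\subseteq N.$$
Each nonzero entry is an *interaction*, of *order* $|T|$. The *size* of $I$ is its number of interactions, and its *mass* $\|I\|_1$ is the sum of their absolute effects. A *LASSO explanation* is one of least mass.

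**Duality.** Exchanging $I_{\rm and}$ and $I_{\rm or}$ gives an explanation $I^*$ of the dual model $v^*(X)=v(N)-v(N\setminus X)$. Every statement about AND effects therefore has a counterpart for OR effects.

**Coalition attribution.** Zheng et al. (2025) define
$$\varphi_I(S)=\sum_{T\supseteq S}\frac{|S|}{|T|}\big[I_{\rm and}(T)+I_{\rm or}(T)\big].$$
They show that $\varphi_I(\{i\})$ is the Shapley value $\phi(i)$, whichever explanation is used. The *conflict* of $S$ is $\sum_{i\in S}\phi(i)-\varphi_I(S)$, so it is exactly as ambiguous as $\varphi_I(S)$.

**Computation.** A query returns one value $v(X)$. Real arithmetic has unit cost. Randomized algorithms succeed with probability at least $2/3$.

### 3.2. Revisiting interactions from coalitions

Let $B=(B_1,\dots,B_d)$ be disjoint coalitions, possibly empty, and let $X$ be a set disjoint from all of them. Taking each $B_j$ as one variable, with $X$ always present, gives the *merged model*
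$$v_{B,X}(J)=v\Big(X\cup\bigcup_{j\in J}B_j\Big),\qquad J\subseteq[d].$$
Let $A_I(B;X)$ be the sum of $I_{\rm and}(T)$ over all $T\subseteq X\cup B_1\cup\dots\cup B_d$ that meet every $B_j$. We omit $X$ when it is empty. If the $B_j$ are the singletons of a set $T$, then $A_I(B)=I_{\rm and}(T)$.

**Lemma 3.2** (proved in Appendix A). *Every explanation $I$ of $v$ induces an explanation of $v_{B,X}$, of no greater size or mass, whose AND effect on $[d]$ is $A_I(B;X)$.*

Thus it is enough to read the top AND effect of a model on $d$ variables from its $2^d$ outputs. We do this approximately under a bound on the mass, and exactly under a bound on the size.

### 3.3. Identifying interactions of bounded mass

Put
$$\kappa=\frac{3\sqrt3}{4}\approx1.299,\qquad \mu_d=\kappa^{-d}\min\{1,c_0/\sqrt d\},$$
where $c_0$ is a sufficiently large absolute constant.

**Theorem 3.3** (**Sharp rate of identification**, proved in Appendix A). *Let $d\ge2$.*

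*(a) There is an explicit linear functional $\Lambda_d$ on models with $d$ variables such that, for every $v$, every explanation $I$ of $v$, and all $B$ and $X$,*
$$|\Lambda_d(v_{B,X})-A_I(B;X)|\le\mu_d\|I\|_1 .$$
*It vanishes on constants. Changing each output by at most $\tau$ changes its value by at most $2\tau(3/\kappa)^d$.*

*(b) For every $T$ with $|T|=d$ and every $W>0$, some model has two explanations of mass at most $W$ whose AND effects on $T$ differ by at least $W\kappa^{-d}/(4\sqrt{d+1})$.*

Theorem 3.3 shows that one formula approximates all explanations of moderate mass at once. By (b), no method has a smaller worst-case error, up to a constant factor, even if it reads all $2^n$ outputs.

**Theorem 3.4** (**Recovery by the LASSO**, proved in Appendix B). *Let $I$ be any explanation of $v$, and let $\hat I$ be a LASSO explanation.*

*(a) Each effect of order $d\ge2$ differs between $I$ and $\hat I$ by at most $2\mu_d\|I\|_1$.*

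*(b) Let $\mathcal F$ be a set of interactions of $I$ whose orders satisfy $\eta:=2\sum_{\mathcal F}\kappa^{-|T|}<1$. Let $\sigma$ be the mass of $I$ outside $\mathcal F$. Then*
$$\|\hat I-I\|_1\le\frac{2\sigma}{1-\eta}.$$
*In particular, an explanation with $s$ interactions, all of order above $2.65\log_2(2s)$, is the unique LASSO explanation.*

The theorem places no condition on the signs of the effects or on how the interactions overlap.

### 3.4. Identifying the attribution of a coalition

Let $|S|=d\ge2$, and let $B$ list the singletons of $S$. Order $N$ uniformly at random, and let $X$ contain the variables outside $S$ that precede the last member of $S$. Define
$$\varphi^\star(S)=\mathbb E_X\big[\Lambda_d(v_{B,X})+\Lambda_d((v^*)_{B,X})\big].$$
This quantity is linear in $v$ and involves no choice of explanation.

**Theorem 3.5** (proved in Appendix C). *Every explanation $I$ of mass at most $W$ satisfies*
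$$|\varphi_I(S)-\varphi^\star(S)|\le2\mu_dW.$$
*If such an explanation exists, $\varphi^\star(S)$ can be estimated within $\varepsilon\le W$ from $O(2^dW^2/\varepsilon^2)$ queries, whatever $n$ is. Conversely, if $n>d$, some model has two explanations of mass at most $W$ whose attributions of $S$ differ by at least $W\kappa^{-d}/(16\sqrt{d+1})$.*

### 3.5. Identifying sparse interactions exactly

For $s\ge1$, let $d_s$ be the least integer with $2^{d_s}>(s+1)^2$.

**Theorem 3.6** (**Sharp threshold**, proved in Appendix D). *Let $d\ge d_s$. Given the $2^d$ values of $v_{B,X}$, a deterministic algorithm computes in $O(4^d)$ operations a number that equals $A_I(B;X)$ for every explanation $I$ of size at most $s$.*

*Hence all such explanations have the same interactions of order at least $d_s$. They also give the same attribution to every coalition of at least $d_s$ variables. If $s\ge4$ is a power of two, both conclusions can fail at $d_s-1$.*

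### 3.6. Extracting interactions

Split the variables at random into classes $C_1,\dots,C_d$, with $d=d_s$. As a function of the mask $X$,
$$A_I(X\cap C_1,\dots,X\cap C_d)=\sum_{T\text{ meets every }C_j}I_{\rm and}(T)\,x_T. \tag{1}$$
**The right side contains only true AND interactions, and Theorem 3.6 evaluates it with $O(s^2)$ queries.** Methods for a single basis can now be applied to it.

We say that the effects of $I$ *do not cancel* if no nonempty set of AND interactions has total effect zero, and the same holds for OR interactions. This is the assumption of Erginbas et al. (2026), made for each type. It holds for positive effects, and almost surely for effects with a joint density.

**Theorem 3.7** (**Extraction**, proved in Appendix E). *Suppose that $v$ has an explanation $I$ of size at most $s$, where $s$ is known and $n\ge2$.*

*(a) Suppose the effects do not cancel. Then a randomized algorithm, using $O(ns^6\log n)$ queries and polynomial time, outputs an explanation of $v$ of size at most $s(s+1)^2$. Its interactions of order at least $d_s$ are exactly those of $I$.*

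*(b) For arbitrary effects, the same output can be computed with $K\cdot{\rm poly}(n,s)$ queries and time, where $K=\sum_{k\le\log_2s}\binom nk$. Any algorithm that explains all such models needs at least $2K/3-1$ queries.*

*(c) For arbitrary effects, suppose that we can also sample masks from an arbitrary distribution $\mathcal D$. Then in time ${\rm poly}(n,s,1/\varepsilon)$ we can find a constant plus a sum of AND and OR interactions that equals $v(X)$ with probability at least $1-\varepsilon$ over $X\sim\mathcal D$.*

**Corollary 3.8.** *From the output of (a) or (b), one can compute in polynomial time all Shapley values, and the attribution and conflict under $I$ of any coalition with at least $d_s$ variables.*

The faithfulness metric $R(i)$ of Zheng et al. depends only on $\phi(i)$ and $\varphi_I(S)/|S|$, so it is recovered for these coalitions too.

**Approximate sparsity and noise.** Trained networks are at best approximately sparse. The next result assumes only a bound on the mass, and its error rate comes arbitrarily close to the optimal base $\kappa$.

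**Theorem 3.9** (**Robust extraction**, proved in Appendix F). *Fix $\lambda\in(1,\kappa)$, and let $d\ge2$ and $W$ be given. Suppose that $v$ has an explanation $I$ of mass at most $W$, and that each query has an arbitrary error of at most $W3^{-d}/2$. Then a randomized algorithm, using $n\,2^{O_\lambda(d)}$ queries and ${\rm poly}(n)\,2^{O_\lambda(d)}$ time, outputs a list that estimates every effect of order $d$ within $77W\lambda^{-d}$. Effects not on the list are estimated by zero.*

The running time is polynomial for $d=O(\log n)$. The model may also contain interactions of any other order.

## 4. Examples on toy functions

The following functions show the limits of the results above. Let $U$ and $V$ be disjoint and nonempty, and let
$$v=x_U\bar x_V=\sum_{L\subseteq V}(-1)^{|L|}x_{U\cup L}=\sum_{L\subseteq U}(-1)^{|L|}\bar x_{V\cup L}. \tag{2}$$
The first expansion is a pure AND explanation, with size and mass $2^{|V|}$. The second is a pure OR explanation with $I_{\rm or}(V\cup L)=-(-1)^{|L|}$, and its size and mass are $2^{|U|}$.

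**Ambiguity just below the threshold.** Take $|U|=|V|=k\ge2$ and $s=2^k$, so that $d_s=2k+1$. Both explanations have size $s$. They disagree on the set $U\cup V$ of $d_s-1$ variables, and they give it the attributions $(-1)^k$ and $-(-1)^k$.

**Failure of the LASSO at logarithmic order.** Take $|U|=k$ and $|V|=k+1$. The AND explanation has $s=2^{k+1}$ interactions, all of order at least $\log_2s-1$, but the OR explanation has half its mass. The order required in Theorem 3.4(b) is therefore optimal up to a constant factor.

## 5. Conclusion

We have determined how far a model fixes its AND-OR interactions and coalition attributions. Above a logarithmic order, they are exact properties of a sparse model and can be extracted without reading all masks. Under a bound on the mass, their ambiguity decays at the rate $d^{-1/2}(3\sqrt3/4)^{-d}$. For small coalitions, the attribution can reflect the choice of decomposition.

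Some limits remain. The constant $2.65$ in Theorem 3.4 is not shown to be optimal. Theorem 3.7 needs exact queries, and the low-order part of its output need not be the sparsest possible. Theorem 3.9 has cost exponential in the order. We have not run experiments on trained networks.

## Appendix A. Proofs of Lemma 3.2 and Theorem 3.3

### A.1. Proof of Lemma 3.2

Let $J(T)=\{j:T\cap B_j\neq\emptyset\}$. In the merged model, the AND term on $T$ vanishes unless $T\subseteq X\cup\bigcup_jB_j$. In that case it becomes the AND term on $J(T)$. The OR term on $T$ is constant if $T$ meets $X$, and otherwise it becomes the OR term on $J(T)$. Terms with $J(T)=\emptyset$ are constant.

Collecting equal terms increases neither size nor mass. The AND terms collected on $[d]$ are those counted by $A_I(B;X)$. ∎

### A.2. The conformal map

Let $\Omega=\{|u|\le1\}\cup\{|u-1|\le1\}\subset\mathbb C$. For $0<\alpha<\pi/2$, the cotangent maps the strip $|\mathrm{Re}\,\psi|<\alpha$ conformally onto a region containing $\infty$. This region is bounded by the two circular arcs that join $i$ and $-i$ through $\pm\cot\alpha$. Taking $\alpha=\pi/4$ and $\alpha=\pi/6$, we see that
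$$w=\cot\frac{3\psi}2,\qquad \Psi(w)=\frac12+\frac{\sqrt3}2\cot\psi,\qquad|\mathrm{Re}\,\psi|<\frac\pi6,$$
defines a conformal map $\Psi$ from $\{|w|>1\}$ onto $\mathbb C\setminus\Omega$. It extends continuously to the boundary, commutes with conjugation, and satisfies $\Psi(-w)=1-\Psi(w)$. Letting $\psi\to0$ gives $\Psi(w)=\kappa w+O(1)$ at infinity.

The right half of the unit circle corresponds to $\psi=\pi/6-iy$ with $y\in\mathbb R$. Since $\Psi-1=\sin(\pi/3-\psi)/\sin\psi$, on this half we have $w=e^{i\theta}$ and $\Psi(w)=1+e^{it}$, where
$$\theta=2\arctan\tanh\frac{3y}2,\qquad t=2\arctan(\sqrt3\tanh y).$$
Differentiation gives $d\theta/dy=3/\cosh3y$ and $dt/dy=2\sqrt3\cosh y/\cosh3y$. Regard $t$ as a function of $\theta$. For $0\le\theta<\pi/2$ we have $\theta\le3y$, and so
$$t'=\frac2{\sqrt3}\cosh y,\qquad\frac{t''}{t'}=\frac{\tanh y\cosh3y}3\ge\frac{\sinh y}3\ge\frac\theta9. \tag{3}$$

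### A.3. Proof of Theorem 3.3(a)

For a model $g$ on $[d]$, define
$$P_g(u)=\sum_{J\subseteq[d]}\big(g(J)-g(\emptyset)\big)u^{|J|}(1-u)^{d-|J|},\qquad\omega(\theta)=e^{-id\theta}(1-e^{-2i\theta}),$$
$$\Lambda_d(g)=\frac{\kappa^{-d}}{2\pi}\int_{-\pi/2}^{\pi/2}P_g\big(\Psi(e^{i\theta})\big)\,\omega(\theta)\,d\theta .$$
This functional is linear and vanishes on constants. It is real by conjugate symmetry.

**Values on single interactions.** An AND term of order $k\ge1$ has $P_g=u^k$. An OR term of order $k$ has $P_g=1-(1-u)^k$. Put
$$E_k=\frac1{2\pi}\int_{-\pi/2}^{\pi/2}e^{ikt(\theta)}\omega(\theta)\,d\theta .$$
For an OR term, $\Lambda_d(g)=\kappa^{-d}\big(E_0-(-1)^kE_k\big)$.

For $k\le d$, the function $\kappa^{-d}\Psi(w)^kw^{-d}(1-w^{-2})$ is holomorphic on $|w|>1$ and equals $\mathbf 1[k=d]$ at infinity. This is therefore its mean over the whole unit circle. Since $\Psi(-w)=1-\Psi(w)$, the left half contributes $(-1)^{k+d}\kappa^{-d}E_k$ to the mean. Hence, for an AND term,
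$$\Lambda_d(g)=\mathbf 1[k=d]-(-1)^{k+d}\kappa^{-d}E_k .$$
By linearity and Lemma 3.2, it remains to show that $|E_0|+|E_k|\le\min\{1,c_0/\sqrt d\}$ for $k\ge1$.

**The bound by $1$.** Direct integration gives $|E_0|\le\frac1\pi\big(\frac1d+\frac1{d+2}\big)\le\frac3{4\pi}$. Since $|\omega|=2|\sin\theta|$, we also have $|E_k|\le2/\pi$. The sum is less than $1$.

**The bound by $c_0/\sqrt d$.** We have just seen that $E_0=O(1/d)$. For $E_k$ we use van der Corput's lemma (Stein, 1993, Ch. VIII, §1.2). It states that if a smooth real phase satisfies $|H^{(j)}|\ge L$ on an interval, where $j=2$, or $j=1$ and $H'$ is monotone, then
$$\Big|\int e^{iH}a\Big|=O\Big(L^{-1/j}\Big(\sup|a|+\int|a'|\Big)\Big).$$
Take $H=kt(\theta)-d\cdot\theta$ and $a=1-e^{-2i\theta}$. By conjugation it suffices to treat $[0,\pi/2)$, where $t'$ is increasing.

On the interval where $kt'\le d/2$, the derivative $H'$ is monotone and $|H'|\ge d/2$. This interval contributes $O(1/d)$.

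On the remaining interval, (3) gives $H''\ge(d/18)\,\theta$. Intersect it with $[r,2r]$ for $r=\pi/4,\pi/8,\dots$. On each piece, the supremum and the variation of $a$ are $O(r)$, so the piece contributes $O(r/\sqrt{dr})$. These bounds sum to $O(1/\sqrt d)$, uniformly in $k$.

**Noise.** On the arc of integration, $|u|+|1-u|\le3$. Errors of size $\tau$ therefore change $P_g$ by at most $2\tau3^d$, and they change $\Lambda_d(g)$ by at most $\frac4\pi\tau(3/\kappa)^d$. ∎

### A.4. Proof of Theorem 3.3(b)

Let $\Phi=\Psi^{-1}$, and let $F$ be the polynomial part of $\Phi^d$ at infinity. This is the Faber polynomial of $\Omega$. It is real and has degree $d$ and leading coefficient $\kappa^{-d}$. We bound it by the classical argument of Pommerenke (1965).

For $z$ in the interior of $\Omega$, moving the contour to infinity gives
$$F(z)=\frac1{2\pi i}\oint_{\partial\Omega}\frac{\Phi(\zeta)^d}{\zeta-z}\,d\zeta,\qquad\oint_{\partial\Omega}\frac{\Phi(\zeta)^{-d}}{\zeta-z}\,d\zeta=0 .$$
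Subtract the conjugate of the second integral from the first. Since $|\Phi|=1$ on $\partial\Omega$, we obtain
$$F(z)=\frac1\pi\oint_{\partial\Omega}\Phi(\zeta)^d\,d\arg(\zeta-z).$$
The argument has total variation at most $2\pi$ along each of the two circular arcs of $\partial\Omega$. Thus $|F|\le4$ on $\Omega$.

Write $F(u)=\sum_k\alpha_ku^k=\sum_k\beta_k(1-u)^k$. Parseval's identity on the two unit circles and the Cauchy–Schwarz inequality give
$$\sum_k|\alpha_k|\le4\sqrt{d+1},\qquad\sum_k|\beta_k|\le4\sqrt{d+1}.$$
A symmetric multilinear polynomial is determined by its restriction to the diagonal. Hence
$$h:=\sum_{J\subseteq T}\frac{\alpha_{|J|}}{\binom d{|J|}}\,x_J=\sum_{J\subseteq T}\frac{\beta_{|J|}}{\binom d{|J|}}\,\bar x_J. \tag{4}$$
These expansions give a pure AND explanation and a pure OR explanation of $h$, each of mass at most $4\sqrt{d+1}$. Their AND effects on $T$ are $\kappa^{-d}$ and $0$. Scaling by $W/(4\sqrt{d+1})$ completes the proof. ∎

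## Appendix B. Proof of Theorem 3.4

The difference $\Delta=\hat I-I$ explains the zero model. By Theorem 3.3(a) and duality, each entry of $\Delta$ of order $d\ge2$ has absolute value at most $\mu_d\|\Delta\|_1$. Since $\|\hat I\|_1\le\|I\|_1$, we have $\|\Delta\|_1\le2\|I\|_1$. This proves (a).

For (b), the condition $\eta<1$ excludes order one from $\mathcal F$. Hence $\|\Delta_{\mathcal F}\|_1\le\frac\eta2\|\Delta\|_1$. Minimality of $\hat I$ gives
$$\|I_{\mathcal F}\|_1+\sigma\ge\|\hat I\|_1\ge\|I_{\mathcal F}\|_1-\|\Delta_{\mathcal F}\|_1+\|\Delta_{\mathcal F^c}\|_1-\sigma .$$
Therefore $\|\Delta\|_1\le2\|\Delta_{\mathcal F}\|_1+2\sigma\le\eta\|\Delta\|_1+2\sigma$, as required. The last claim is the case $\sigma=0$, because $1/\log_2\kappa<2.65$. ∎

## Appendix C. Proof of Theorem 3.5

For $T\supseteq S$, the event $T\setminus S\subseteq X$ says that the last member of $T$ lies in $S$. It has probability $|S|/|T|$. Hence
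$$\varphi_I(S)=\mathbb E_X\big[A_I(B;X)+A_{I^*}(B;X)\big],$$
and Theorem 3.3(a) gives the first claim.

The quantity averaged in $\varphi^\star(S)$ has absolute value at most $2(1+\mu_d)W\le4W$. One sample of it costs $O(2^d)$ queries. Hoeffding's inequality gives the second claim.

For the lower bound, take $h$ from (4) with $T=S$. Choose $j\notin S$, and consider the model $hx_j=h\cdot(1-\bar x_j)$.

- Its pure AND explanation has mass at most $4\sqrt{d+1}$. It gives $S$ the attribution $\kappa^{-d}d/(d+1)$.
- Its pure OR explanation has mass at most $8\sqrt{d+1}$. Its effects on $S$ and $S\cup\{j\}$ are $-(-1)^d\kappa^{-d}$ and $(-1)^d\kappa^{-d}$. It therefore gives $S$ the attribution $-(-1)^d\kappa^{-d}/(d+1)$.

The difference is $\kappa^{-d}(d+(-1)^d)/(d+1)\ge\kappa^{-d}/2$. Scale by $W/(8\sqrt{d+1})$. ∎

## Appendix D. Proof of Theorem 3.6

A *representation* of a function $g$ on $\{0,1\}^j$ is an identity
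$$g=\sum_{J\subseteq[j]}a_Jx_J+\sum_{J\subseteq[j]}b_J\bar x_J,$$
where the empty set is allowed in both sums. Its *head* is $a_{[j]}$. For weights $p,q>0$, its *cost* is $p\|a\|_0+q\|b\|_0$, where $\|\cdot\|_0$ counts nonzero entries.

**Lemma D.1.** *Given the values of $g$ and weights with $pq\,2^j\ge1$, one can compute in $O(4^j)$ operations numbers $\hat\alpha$ and $c\ge0$ with the following property. Every representation with head $\alpha$ costs at least*
$$L(\alpha)=\begin{cases}1-c,&\alpha=\hat\alpha,\\1+c,&\alpha\ne\hat\alpha.\end{cases}$$

*Proof.* Call a function $M:\mathbb R\to\mathbb R$ *admissible* if

1. every representation with head $\alpha$ costs at least $M(\alpha)$, and
2. $M(\alpha)+M(\alpha')\ge2$ whenever $\alpha\ne\alpha'$.

Suppose that $\hat\alpha$ minimizes an admissible $M$. Then $c=\max\{0,1-M(\hat\alpha)\}$ gives $L\le M$, and $L$ is itself admissible. So it suffices to construct and minimize an admissible $M$. We use induction on $j$.

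For $j=0$, the function $g$ is a number. Take $M(\alpha)=p\,\mathbf 1[\alpha\ne0]+q\,\mathbf 1[\alpha\ne g]$, which is the exact cost. For distinct $\alpha$ and $\alpha'$, the two values sum to at least $p+q\ge2\sqrt{pq}\ge2$. The minimum is attained at $0$ or at $g$.

For $j\ge1$, let $g_0$ and $g_1$ be the restrictions to $x_j=0$ and $x_j=1$. Make four recursive calls:

| Result | Function | Weights |
|---|---|---|
| $L_0$ | $g_0$ | $(2p,q)$ |
| $L_1$ | $g_1$ | $(p,2q)$ |
| $L_2$ | $g_1-g_0$ | $(2p,q)$ |
| $L_3$ | $g_1-g_0$ | $(p,2q)$ |

Define
$$M(\alpha)=\tfrac12\min_{\beta\in\mathbb R}\ \max\big\{L_0(\beta)+L_2(\alpha),\ L_1(\alpha+\beta)+L_3(\alpha)\big\}.$$

*Property 1.* Write a representation with head $\alpha$ as $g=G_0+x_jG_1+H_0+(1-x_j)H_1$. Here $G_0,G_1$ are combinations of the $x_J$, and $H_0,H_1$ are combinations of the $\bar x_J$, with $J\subseteq[j-1]$. Then
$$g_0=G_0+(H_0+H_1),\qquad g_1=(G_0+G_1)+H_0,\qquad g_1-g_0=G_1-H_1 .$$
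These representations have heads $\beta$, $\alpha+\beta$ and $\alpha$, where $\beta=a_{[j-1]}$. Let $|\cdot|$ count terms. Under the weights $(2p,q)$, the first and third together cost at most
$$2p\big(|G_0|+|G_1|\big)+q\big(|H_0|+2|H_1|\big).$$
This is at most twice the original cost. Symmetrically, under the weights $(p,2q)$, the second and third together cost at most twice the original cost. Thus the original cost is at least $M(\alpha)$.

*Property 2.* Let $\alpha\ne\alpha'$, and let $\beta$ and $\beta'$ attain the two minima. If $\beta\ne\beta'$, the first entries of the maxima give
$$2M(\alpha)+2M(\alpha')\ge L_0(\beta)+L_0(\beta')+L_2(\alpha)+L_2(\alpha')\ge4 .$$
If $\beta=\beta'$, then $\alpha+\beta\ne\alpha'+\beta'$, and the second entries give the same bound.

*Running time.* Let $\hat\alpha_i$ be the distinguished point of $L_i$. The inner minimum is attained at $\beta=\hat\alpha_0$ or $\beta=\hat\alpha_1-\alpha$. Also, $M$ is constant outside $\{\hat\alpha_2,\hat\alpha_3,\hat\alpha_1-\hat\alpha_0\}$. Hence $M$ can be minimized in constant time. The total time satisfies $T(j)=4T(j-1)+O(2^j)$, which gives $O(4^j)$. ∎

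By Lemma 3.2, an explanation $I$ of size at most $s$ gives a representation of $v_{B,X}$ with head $A_I(B;X)$. It has at most $s+1$ terms, the extra one being a constant. Take $p=q=2^{-d/2}$. The cost is then at most $(s+1)2^{-d/2}<1$, so Lemma D.1 forces $A_I(B;X)=\hat\alpha$.

The number $\hat\alpha$ does not depend on $I$. Taking singleton coalitions and using duality, all explanations of size at most $s$ agree at every order $d\ge d_s$. For $|S|\ge d_s$, only these orders enter $\varphi_I(S)$. The first example in Section 4 proves sharpness. ∎

## Appendix E. Proofs of Theorem 3.7 and Corollary 3.8

### E.1. Interpolation in one basis

We first recall a standard method (cf. Roth & Benedek, 1991; Wendler et al., 2021). Let $f=\sum_Tc_Tx_T$ have at most $t$ monomials. For $i\le n$ and $P\subseteq[i]$, put
$$f_{i,P}=\sum_{T\cap[i]=P}c_T\,x_{T\setminus P}.$$
A family $\mathcal Y$ of masks *detects* $f$ if every nonzero $f_{i,P}$ is nonzero at some $Y\in\mathcal Y$.

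**Lemma E.1.** *Given a family $\mathcal Y$ that detects $f$, one can recover $f$ with $2nt|\mathcal Y|$ evaluations and $|\mathcal Y|\,{\rm poly}(n,t)$ operations. Moreover:*

1. *$\{N\}$ detects $f$ if its coefficients do not cancel.*
2. *The masks $Y$ with $|N\setminus Y|\le\log_2t$ always detect $f$.*
3. *If $\deg f\le d$, then $\lceil2^d\ln(6nt)\rceil$ uniform masks detect $f$ with probability at least $5/6$.*

*Proof.* We maintain a list of at most $t$ sets that contains every $P$ with $f_{i,P}\ne0$. For $i=0$ the list is $\{\emptyset\}$. At step $i$, let $\mathcal C$ consist of the sets $P$ and $P\cup\{i\}$, for $P$ on the previous list. For $P\in\mathcal C$ and $Y\in\mathcal Y$,
$$f\big(P\cup(Y\setminus[i])\big)=\sum_{P'\in\mathcal C,\ P'\subseteq P}f_{i,P'}(Y).$$
This system is triangular with unit diagonal. Solve it for each $Y$, and keep the sets with a nonzero value for some $Y$. These are exactly the sets with $f_{i,P}\ne0$. At $i=n$, the values are the coefficients of $f$.

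For 1, each nonzero $f_{i,P}$ takes at $N$ the sum of a nonempty set of coefficients.

For 2, let $g\ne0$ have at most $t$ monomials, and let $Y$ be a maximal mask with $g(Y)\ne0$. Setting the variables of $Y$ to one turns $g$ into $g(Y)\bar x_{N\setminus Y}$, which has $2^{|N\setminus Y|}$ monomials. Restriction does not increase the number of monomials, so $2^{|N\setminus Y|}\le t$.

For 3, a nonzero multilinear polynomial of degree at most $d$ is nonzero on at least a $2^{-d}$ fraction of the masks. Take a union bound over the at most $nt$ nonzero $f_{i,P}$ with $i\ge1$. The case $i=0$ is not used by the algorithm. ∎

Below, $d=d_s$, so $2^{d-1}\le(s+1)^2$.

### E.2. Proof of (a) and (b)

**High orders.** Draw $\lceil e^d\ln(6s)\rceil$ independent uniform colourings of $N$ with $d$ colours. A set with at least $d$ elements meets all colour classes with probability at least $d!/d^d\ge e^{-d}$. So with probability at least $5/6$, each interaction of order at least $d$ does so in some colouring.

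For each colouring, the function (1) has at most $s$ monomials. Theorem 3.6 evaluates it with $2^d$ queries. Recover it by Lemma E.1, using family 1 for (a) and family 2 for (b). Do the same for $v^*$. The union of the recovered terms is exactly the set of interactions of $I$ of order at least $d$, with their effects.

**Low orders.** Subtract these interactions from $v$. Each remaining interaction expands into at most $2^{d-1}\le(s+1)^2$ monomials. The remainder therefore has degree below $d$ and $O(s^3)$ monomials. Recover it by Lemma E.1 with family 3, and output its nonconstant monomials as AND interactions. The whole explanation has size at most $s(s+1)^2$.

**Cost.** Since $e^d=O(s^{2.89})$, the first stage of (a) uses $O(e^d\log(2s)\cdot ns\cdot2^d)=O(ns^6)$ queries. The second stage uses $O(ns^5\log(ns))$ queries. In (b), the cost of the first stage is multiplied by $K$. The total failure probability is at most $1/3$.

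**Lower bound.** For each of the $K$ masks $Y$ with $|N\setminus Y|\le\log_2s$, the indicator $x_Y\bar x_{N\setminus Y}$ has an explanation of size at most $s$. An algorithm sees only zeros until it queries $Y$. For fixed random bits, an algorithm with $Q$ queries is therefore correct on at most $Q+1$ of these models. Averaging gives $Q+1\ge2K/3$. ∎

### E.3. Proof of (c)

We use the following theorem of Schapire and Sellie (1996). A polynomial on $\{0,1\}^n$ with $t$ monomials, over any field, can be learned with ${\rm poly}(n,t)$ operations, evaluation queries and equivalence queries. Each hypothesis is a polynomial listed by its monomials.

Equivalence queries can be replaced by tests on random samples (Angluin, 1988). For any distribution that can be sampled, this gives a polynomial that is wrong on at most an $\varepsilon/2$ fraction of it. The time is ${\rm poly}(n,t,1/\varepsilon)$, and the failure probability is at most $1/12$.

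Colour $N$ uniformly with $2d$ colours. Let $H$ be the sum of the AND terms of $I$ that receive at least $d$ colours. Grouping these terms by their set of colours gives
$$H(X)=\sum_{J\subseteq[2d],\ |J|\ge d}A_I\big((X\cap C_j)_{j\in J}\big).$$
By Theorem 3.6, $H$ can be evaluated with ${\rm poly}(s)$ queries. It has at most $s$ monomials.

A set $T$ receives fewer than $d$ colours with probability at most $\binom{2d}d2^{-|T|}\le4^d2^{-|T|}$. So with probability at least $5/6$, every AND term left in $v-H$ satisfies $2^{|T|}<6s\,4^d$. In that case $G=(v-H)^*$ has ${\rm poly}(s)$ monomials. Indeed, each OR term of $I$ contributes one, and each remaining AND term contributes fewer than $2^{|T|}$. We can evaluate $G$ as well.

Learn $H$ under the distribution of $X\sim\mathcal D$, and learn $G$ under the distribution of $N\setminus X$. Call the results $\hat H$ and $\hat G$, and output
$$\hat H(X)+v(N)-H(N)-\hat G(N\setminus X).$$
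This is a constant plus a sum of AND and OR terms. It equals $v(X)$ whenever both hypotheses are correct. ∎

### E.4. Proof of Corollary 3.8

Shapley values can be read from any explanation. For $|S|\ge d_s$, the attribution $\varphi_I(S)$ involves only the recovered interactions. The conflict is the difference between $\sum_{i\in S}\phi(i)$ and this attribution. ∎

## Appendix F. Proof of Theorem 3.9

We treat AND effects. OR effects follow by using $-v(N\setminus X)$, which differs from $v^*$ by a constant. Put $\beta=W\kappa^{-d}$. By Theorem 3.3(a), $2^d$ noisy queries estimate any $A_I(B)$ within $2\beta$.

**Parameters.** Choose $\gamma>0$ with $11^\gamma\le\kappa/\lambda$, and $p\in(0,\frac12)$ with $(2p)^\gamma\le1/\kappa$. Let $m=\lceil\gamma d\rceil$, and let $r_l=p(1+l/m)$ for $0\le l\le m$. A *random mask* is drawn by choosing $l$ uniformly and then keeping each variable independently with probability $r_l$.

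**Algorithm.** Colour $N$ uniformly with $d$ colours, and draw $R$ random masks. For a tuple $z=(z_1,\dots,z_i)$ with $z_j\in C_j$, put
$$A_z(X)=A_I\big(\{z_1\},\dots,\{z_i\},X\cap C_{i+1},\dots,X\cap C_d\big).$$
Start from the empty tuple. At step $i$, extend each surviving tuple by each element of $C_i$. Keep an extension $z$ if the estimate of $A_z(X)$ has absolute value at least $3\beta$ for one of the drawn masks $X$.

At $i=d$, we have $A_z=I_{\rm and}(\{z_1,\dots,z_d\})$. Output the survivors with their estimates. Repeat the whole procedure $R'$ times.

**Cost.** A survivor has $|A_z(X)|\ge\beta$ for some drawn $X$. For fixed $X$, distinct tuples of the same length sum over disjoint sets of interactions. Hence at most $RW/\beta=R\kappa^d$ tuples survive each step. The algorithm uses at most $nR'R^2(2\kappa)^d$ queries.

**Correctness.** Every listed estimate has error at most $2\beta\le2W\lambda^{-d}$. Call a set $T$ of order $d$ *heavy* if $|I_{\rm and}(T)|\ge77W\lambda^{-d}$. There are at most $\kappa^d$ heavy sets, and it remains to show that all of them are listed.

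Suppose that $T=\{z_1,\dots,z_d\}$ is heavy and $z_j\in C_j$ for each $j$. Fix a prefix $z=(z_1,\dots,z_i)$. Let $F(r)$ be the mean of $A_z(X)$ when $X$ contains $T$ and contains each other variable with probability $r$. Then
$$F(r)=\sum_{T'}I_{\rm and}(T')\,r^{|T'\setminus T|},$$
where $T'$ meets every colour class and satisfies $T'\cap C_j=\{z_j\}$ for $j\le i$. Thus $F(0)=I_{\rm and}(T)$, and the coefficients of $F$ have absolute sum at most $W$.

Truncating $F$ at degree $m$ changes each $F(r_l)$ by at most $W(2p)^m\le\beta$. The Lagrange basis polynomials for the nodes $r_l$, evaluated at zero, have absolute sum at most
$$\sum_{l=0}^m\frac{(2m)^m}{l!\,(m-l)!}=\frac{(4m)^m}{m!}\le(4e)^m\le11^m .$$
Therefore
$$|F(0)|\le11^m\big(\max_l|F(r_l)|+\beta\big).$$
Since $11^m\le11(\kappa/\lambda)^d$ and $T$ is heavy, we have $|F(0)|\ge7\cdot11^m\beta$. Hence $|F(r_l)|\ge6\beta$ for some $l$.

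Condition on this $l$ and on $T\subseteq X$. Because $|A_z|\le W$, the event $|A_z(X)|\ge5\beta$ then has probability at least $\beta/W=\kappa^{-d}$. Without the conditioning, it has probability at least
$$\pi_0=\frac{(p/\kappa)^d}{m+1}.$$
On this event, the prefix passes the test.

Take $R=\lceil\ln(2d)/\pi_0\rceil$. Then all $d$ prefixes of $T$ pass with probability at least $1/2$. The colouring gives $T$ all $d$ colours with probability at least $e^{-d}$, so one repetition lists $T$ with probability at least $e^{-d}/2$.

With $R'=\lceil2e^d\ln(6\kappa^d)\rceil$, all heavy sets are listed with probability at least $5/6$. The same holds for OR effects. Both $R$ and $R'$ are $2^{O_\lambda(d)}$, which gives the stated cost. ∎
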